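# Link Building with Arbitrary Links: An Õ(k^{1/3})-Approximation and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maximize the PageRank of a target node, for a fixed damping factor, by adding at most $k$ links anywhere in an $n$-node graph. Olsen, Viglas and Zvedeniouk obtained a constant approximation ratio when all new links must point to the target. We show that this restriction can cost a factor $\Omega(k)$. For the unrestricted problem we give a polynomial time algorithm with ratio $\min\{k^{1/3},n^{1/4}\}\log^{O(1)}n$. We also reduce Densest Subgraph with a prescribed number of vertices to the problem. This excludes every constant ratio under the Exponential Time Hypothesis, and ratio $k^{1/4-\epsilon}$ under the Dense versus Random conjecture. Finally, the exponent $1/3$ is optimal under a planted hypergraph hypothesis that we formulate, and for which we prove a low-degree lower bound.

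## 1 Introduction

The PageRank [4] of a page is the long-run fraction of time that a random surfer spends there. Which $k$ new links raise the PageRank of a given page $x$ the most? Olsen, Viglas and Zvedeniouk [17] open their paper with this question. They then restrict attention to *backlinks*, that is, links pointing to $x$, and prove that the restricted problem is in APX.

The restriction may look harmless, since no link leads to $x$ faster than a backlink. However, a page can link to $x$ only once. A popular page with many outlinks sends little traffic along that one link. It can send much more by linking to many other pages from which the surfer is likely to reach $x$. Further links can create such pages, and the construction can be repeated over many levels. New links can thus reinforce each other, and the submodularity on which [17] relies is lost. This paper is about the question without the restriction.

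### 1.1 Related Work and Contribution

For backlinks, Olsen [16] proved W[1]-hardness and excluded an FPTAS unless P = NP. The r-Greedy algorithm of [17] has ratio $e/((e-1)(1-\alpha^2))$, where $\alpha$ is the damping factor. When there is no global budget, the best subset of a given set of optional links can be found in polynomial time through Markov decision processes [7,10]. We use this idea as a subroutine. Gupta et al. [11] allow arbitrary additions under a budget, but their objective is the distance to a prescribed vector of PageRank values. We know of no earlier approximation results for the unrestricted problem.

Our results hold for every fixed rational $\alpha\in(0,1)$.

- In Sect. 3.1 we show that even the best $k$ backlinks can be a factor $\Omega(k)$ from optimal.
- In Sect. 3.2 we obtain the ratio $\min\{k^{1/3},n^{1/4}\}\log^{O(1)}n$. The algorithm adds only three layers of links, however many levels the optimum uses.
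- In Sect. 3.3 we exclude ratio $n^{1/(\log\log n)^c}$, for a constant $c$, under the Exponential Time Hypothesis (ETH). So under ETH the APX membership proved in [17] does not extend to arbitrary links. Under the Dense versus Random conjecture [5,6] we exclude the ratios $k^{1/4-\epsilon}$ and $n^{1/8-\epsilon}$.
- We exclude ratio $k^{1/3-\epsilon}$ under Hypothesis 1 in Sect. 3.3, which matches the exponent of the algorithm.

Hypothesis 1 is modeled on assumptions in [1,6], but its hyperedges have polynomial size and it is not a standard assumption. As evidence for it, we prove that tests of degree up to a fixed power of the input size fail.

## 2 Background: The PageRank Algorithm

Let $G=(V,E)$ be a directed graph on $n\ge2$ nodes without loops or parallel links, and let $d_u$ be the outdegree of $u$. With probability $\alpha$ the surfer follows a uniformly random outlink. Otherwise, and always at a sink, the surfer *zaps* to a uniformly random node. For a set $F$ of new links, $\pi^F$ is the stationary distribution of this walk in $G+F=(V,E\cup F)$. Hidden constants may depend on $\alpha$.

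For a nonnegative vector $z$, let $z(X)=\sum_{v\in X}z_v$, and let $T_i(z)$ be the largest sum of at most $i$ entries of $z$. Then $T_i(z)$ is nondecreasing in $i$, and $T_i(z)/i$ is nonincreasing. The indicator vector of $W$ is $1_W$. Inequalities between vectors are entrywise.

Call the part of the walk up to the next zap an *episode*. Let $r^F_v$ be the probability that an episode in $G+F$ starting at $v$ visits $x$, and put $R^F=r^F(V)$. Thus $r^F_x=1$, other sinks have value $0$, and the value of any remaining node is $\alpha$ times the average value of its out-neighbors.

The walk is a sequence of independent episodes with uniform starts. So $\pi^F_x$ is the expected number of visits to $x$ per episode, divided by the expected number of all visits per episode. The numerator lies between $R^F/n$ and $R^F/((1-\alpha)n)$. The denominator lies between $1$ and $1/(1-\alpha)$. This gives a coarse version of a formula of Avrachenkov and Litvak [2]:

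$$\frac{(1-\alpha)R^F}{n}\le\pi^F_x\le\frac{R^F}{(1-\alpha)n}.\tag{1}$$

We therefore work with $R^F$. New links leaving $x$ do not affect it, so we ignore them.

Let $P_{uw}=1/d_u$ if $(u,w)\in E$ and $u\ne x$, and let $P_{uw}=0$ otherwise. Suppose that $F$ has $f_u$ links leaving $u\neq x$. Then

$$r^F_u\le\alpha(Pr^F)_u+\frac{T_{f_u}(r^F)}{d_u+f_u},\tag{2}$$

where fractions of this form are read as $0$ when $f_u=0$. The matrix

$$Q=(1-\alpha)\sum_{\ell\ge0}\alpha^\ell P^\ell$$

is nonnegative, has row sums at most $1$, and has diagonal entries at least $1-\alpha$. We write $q_u$ for the sum of column $u$. Since $r^\emptyset=1_{\{x\}}+\alpha Pr^\emptyset$, any vectors $z$ and $\sigma$ satisfy

$$z\le1_{\{x\}}+\alpha Pz+\sigma\quad\Longrightarrow\quad z\le r^\emptyset+\frac{Q\sigma}{1-\alpha}.\tag{3}$$

A new link can do harm by diverting the surfer. The following lemma removes such links, using the decision process approach of [7,10].

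**Lemma 1.** *Given $A\subseteq V\times V$, one can compute in polynomial time a set $A'\subseteq A$ of new links such that $\hat r^A:=r^{A'}$ satisfies $\hat r^A\ge r^F$ for every set $F\subseteq A$ of new links. Moreover:*

*(a) Every $(u,w)\in A'$ satisfies $\hat r^A_w\ge\hat r^A_u/\alpha$.*

*(b) If $X\neq\emptyset$ and $\{u\}\times X\subseteq A$, then $\hat r^A_u\ge\alpha\,\hat r^A(X)/(d_u+|X|)$.*

*(c) If $\hat r^A\ge b1_W$ for a number $b\geq 0$, then $\hat r^A\ge b\,Q1_W$.*

We call $A'$ the *pruning* of $A$. Note that $\hat r^A$ is nondecreasing in $A$.

*Proof.* Regard the choice of new links at $u$ as an action in a discounted Markov decision process with terminal reward $1$ at $x$. One deterministic stationary policy is optimal from all states. Its value $\hat r$ satisfies the Bellman equation: for $u\ne x$, $\hat r_u$ is $\alpha$ times the largest average of $\hat r$ over a permitted out-neighborhood of $u$, with the empty average read as $0$.

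A best action for a given vector is found by sorting. Value iteration converges geometrically, and all policies have rational values of polynomial bit length. Hence polynomially many iterations identify an optimal policy.

Deleting a link that violates (a) would increase the average, so (a) holds.

Part (b) is trivial for $u=x$. For $u\ne x$, the action that links $u$ to all of $X\setminus\{u\}$ shows that

$$(d_u+|X\setminus\{u\}|)\,\hat r_u\ge\alpha\,\hat r(X\setminus\{u\}).$$

If $u\in X$, add the inequality $\hat r_u\ge\alpha\hat r_u$.

For (c), let $\phi_v$ be the probability that an episode in $G$, started at $v$ and stopped at $x$, visits $W$. It is the least nonnegative vector with $\phi\ge1_W$ and $\phi\ge\alpha P\phi$. The Bellman equation gives $\hat r\ge\alpha P\hat r$, so $\hat r\ge b\phi$. The expected number of visits to $W$ is $(Q1_W)_v/(1-\alpha)$, and it is at most $\phi_v/(1-\alpha)$. Hence $\phi\ge Q1_W$. □

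## 3 The Unrestricted Link Building Problem

**Definition 1.** *The* UNRESTRICTED LINK BUILDING *problem:*

- *Instance: A directed graph $G=(V,E)$, a target $x\in V$ and a positive integer $k$.*
- *Solution: A set $F$ of at most $k$ new links, each between two distinct nodes, that maximizes $\pi^F_x$.*

We denote the optimal value by OPT. An algorithm has ratio $\varphi$ if it always achieves at least $\mathrm{OPT}/\varphi$.

### 3.1 Selecting Backlinks Only

We first define a family of graphs that is used for all our lower bounds. As in the examples of [17], tail nodes supply traffic and a large clique absorbs it.

Let $t,m,D$ be positive integers. Let $B$ be a bipartite graph with $M$ *rows* and $N$ *columns* in which every row has at most $t$ neighbors. Set

$$h=mD,\qquad k=2h,\qquad K=kD^2+t+1,\qquad n_0=D(M+h)+N+K.$$

The graph $G(B,t,m,D)$ is given in Fig. 1. It has $n=\Theta(n_0)$ nodes.

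| Nodes | Number | Outlinks of each node |
|---|---|---|
| target $x$ | $1$ | none |
| anchors | $D$ | $x$ |
| clique nodes | $K$ | all other clique nodes |
| columns | $N$ | $D$ clique nodes |
| rows | $M$ | its neighbors in $B$, and enough clique nodes to reach outdegree $t$ |
| portal $p$ | $1$ | $h$ clique nodes |
| tails | $n_0$ | $p$ and $D-1$ clique nodes |

**Fig. 1.** The graph $G(B,t,m,D)$.

Consider any set $F$ of at most $k$ new links, and write $r=r^F$ and $\beta_u=\min\{1,f_u/d_u\}$ for $u\neq x$. By (2) we have $r_u\le\alpha(Pr)_u+\beta_u$. Taking the maximum over the clique shows that every clique node has value at most

$$\epsilon_0=\frac1{(1-\alpha)D^2}.$$

For a column $w$, a row $v$ and a tail $u$, it follows that

$$r_w\le\epsilon_0+\beta_w,\qquad r_v\le\epsilon_0+\frac1t\sum_{w:\,vw\in B}\beta_w+\frac{f_v}t,\qquad r_u\le\epsilon_0+\frac{r_p}D+\frac{f_u}D.\tag{4}$$

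**Theorem 1.** *For every even $k$ there is an instance in which every set of at most $k$ backlinks gives PageRank $O(\mathrm{OPT}/k)$.*

*Proof.* Take $B$ empty and $t=m=1$, so that $h=D$ and $k=2D$. Linking $p$ to all anchors gives $r_p\ge\alpha^2/2$ and hence $R^F=\Omega(n_0/D)$.

With backlinks only we have $f_p\le1$, so $r_p\le\epsilon_0+1/D$. Then (4) and $n_0\ge D^3$ give

$$R^F\le D+2+n\epsilon_0+n_0r_p/D+k/D=O(n_0/D^2).$$

The theorem follows from (1). □

### 3.2 An Approximation Algorithm with Three Layers

For $k<3$ we use exhaustive search. Otherwise put $s=\lfloor\sqrt{k/3}\rfloor$, so that

$$3s^2\le k\le12s^2.$$

If $s\ge n$, the pruning of $V\times V$ is feasible and maximizes $R^F$, which gives a constant ratio. From now on assume $s<n$.

The algorithm is shown in Fig. 2. It spends a third of the budget on links inside a *hub* $H_s$. Another third goes to links from a set $W$ into the hub. The last third links well visited nodes $U$ to the nodes $X$ that have become most valuable.

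We write $V_d$ for the set of nodes of outdegree at most $d$ in $G$. The subroutine $\mathrm{Select}(C,m')$, described in Lemma 3, returns a polynomially long list of subsets of $C$ of size at most $m'$.

> **Three-Layers**$(G,x,k)$
>
> 1. Compute $y:=\hat r^{V\times V}$. Sort the nodes by decreasing $y$, and let $H_i$ consist of the first $i$ nodes.
> 2. For all $1\le i\le s$, $0\le d\le n$ and $W\in\mathrm{Select}(V_d,\lfloor k/(3i)\rfloor)$, form the *base* $A:=(H_s\times H_s)\cup(W\times H_i)$.
> 3. For all bases $A$, $1\le\ell\le\min\{n,k/3\}$ and $0\le d\le n$:
>    - let $X$ be the $\ell$ nodes with the largest values of $\hat r^A$;
>    - let $U$ be the $\lfloor k/(3\ell)\rfloor$ nodes of $V_d$ with the largest $q_u$, or all of $V_d$ if it has fewer nodes;
>    - record the pruning of $A\cup(U\times X)$.
> 4. Return the recorded set $F$ with the largest $R^F$.

**Fig. 2.** The approximation algorithm.

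Every recorded set has at most $k$ links, and the running time is polynomial.

**Theorem 2.** *For fixed $\alpha$, Three-Layers has ratio $\min\{k^{1/3},n^{1/4}\}\log^{O(1)}n$.*

We write $a\lesssim b$, or $b\gtrsim a$, for $a=O(b\log^{O(1)}n)$. Define

$$g_j=\min\{j^{1/3},n^{1/4}\},\qquad\Phi_j=\max_{\text{bases }A}T_j(\hat r^A).$$

We use the following grouping more than once. Given integers $0\le f_u<n$, split the nodes with $f_u>0$ into $O(\log^2n)$ *classes*. Within a class, $i\le f_u<2i$ for one power of two $i$, and the numbers $d_u+i$ differ by at most a factor $2$. If $d$ is the largest outdegree in the class, we say that the class has parameters $(i,d)$. For every node $u$ of the class and every $z\ge0$,

$$\frac{T_{f_u}(z)}{d_u+f_u}\le\frac{4T_i(z)}{d+i}.\tag{5}$$

*Proof of Theorem 2.* Let $F$ be any feasible set, and write $r=r^F$. Lemma 4 below shows that, for $i\le\min\{k,n\}$, the $i$th largest entry of $r$ is $\lesssim g_i\Phi_i/i$. Summing over $i\le j$ gives

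$$T_j(r)\lesssim g_j\Phi_j\qquad\text{for }j\le\min\{k,n\}.\tag{6}$$

By (2) and (3),

$$R^F\le R^\emptyset+\frac1{1-\alpha}\sum_uq_u\frac{T_{f_u}(r)}{d_u+f_u}.$$

The output has value at least $R^\emptyset$, so it remains to bound the sum. Consider a class $U^*$ with parameters $(j,d)$. Then $j\le\min\{k,n\}$ and $|U^*|\le k/j$. By (5) and (6), the contribution of the class is

$$\lesssim g_j\,\frac{\Phi_j\,q(U^*)}{d+j}.$$

Now look at Step 3 with a base $A$ attaining $\Phi_j$, the same $d$, and $\ell=\min\{j,\lfloor k/3\rfloor\}$. Since $\ell\ge j/6$, we have $\hat r^A(X)\ge\Phi_j/6$. Since $\lfloor k/(3\ell)\rfloor\ge|U^*|/6$, we have $q(U)\ge q(U^*)/6$. By Lemma 1(b) and (c), the recorded set $F'$ satisfies

$$R^{F'}\ge\frac{\alpha\,\hat r^A(X)}{d+\ell}\,q(U)\ge\frac\alpha{36}\cdot\frac{\Phi_j\,q(U^*)}{d+j}.$$

So each of the $O(\log^2n)$ classes contributes $\lesssim g_k$ times the value of the output. The theorem follows from (1). □

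**The Hub.** On the hub, every base is within a constant factor of what an unlimited budget achieves.

**Lemma 2.** *Every base $A$ satisfies $\hat r^A_v\ge(1-\alpha)y_v$ for all $v\in H_s$.*

*Proof.* Let $F_1$ be the pruning of $V\times V$, and let $F_0$ consist of its links that start in $H_s$. All entries of $y$ are positive, because every other node may link to $x$. By Lemma 1(a), $y$ strictly increases along each link of $F_1$. Hence $F_0\subseteq H_s\times H_s$.

The nodes of $H_s$ have the same outlinks in $G+F_0$ and $G+F_1$. Couple the two episodes from $v$ until they leave $H_s$. Leaving requires at least one step, so it has probability at most $\alpha$. It leads to a node $w$ with $y_w\le y_v$. Therefore $y_v\le r^{F_0}_v+\alpha y_v$, and $r^{F_0}\le\hat r^A$. □

**Choosing the Middle Layer.** By Lemma 1(c), we want a set $W$ for which $Q1_W$ has many large entries. This is a dense subgraph problem. Like Feige, Kortsarz and Peleg [9], we combine greedy choices with choices guided by a single neighborhood. The bound on the row sums of $Q$ is what yields the square root in the next lemma.

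**Lemma 3.** *There is a polynomial time procedure $\mathrm{Select}(C,m')$ that lists subsets of $C$ of size at most $m'$, including one of size $\min\{|C|,m'\}$, with the following property. Suppose that $W^*\subseteq C$, that $|W^*|\le m\le6m'$, and that at least $j$ entries of $Q1_{W^*}$ are at least $c>0$. Then the maximum of $T_j(Q1_W)$ over the list is both*

$$\Omega\Big(jc\,\min\Big\{\frac1{\sqrt m},\frac{cm'}m\Big\}\Big)\qquad\text{and}\qquad\Omega\Big(jc\,\min\Big\{1,\frac{jm'}{nm}\Big\}\Big).$$

*Proof.* The list contains the following sets, where $\theta$ ranges over the numbers $1,\frac12,\frac14,\dots$ that are at least $1/m'$.

1. The $\min\{|C|,m'\}$ columns in $C$ with the largest sums $q_w$.
2. For each $\theta$, the result of greedy maximum coverage with at most $m'$ columns from $C$, where column $w$ covers row $v$ if $Q_{vw}\ge\theta$.
3. For each $\theta$ and each row $v_0$, the sets $W_\xi$ defined next.

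For $w\in C$, put $z_w=Q_{v_0w}/\theta$ if $Q_{v_0w}<\theta$, and $z_w=0$ otherwise. Then $z_w<1$ and $z(C)\le m'$. Place half-open intervals of lengths $z_w$ consecutively in $[0,m')$. For $\xi\in[0,1)$, let $W_\xi$ consist of those $w$ whose interval meets $\xi+\mathbb Z$. There are at most $n+1$ distinct such sets, each of size at most $m'$. For uniform $\xi$ we have $\Pr[w\in W_\xi]=z_w$.

Let $S$ be a set of $j$ rows on which $Q1_{W^*}\ge c$. Note that $c\le1$ and $m\ge1$. For the first bound, take the smallest listed $\theta$ with $\theta\ge\max\{c/\sqrt m,1/m'\}$.

Suppose that $W^*$ covers at least half of $S$. The greedy set then covers at least $(1-e^{-m'/m})j/2=\Omega(j)$ rows [15]. Its value is $\Omega(j\theta)$, which suffices.

Otherwise, let $S'\subseteq S$ be the set of at least $j/2$ rows that $W^*$ does not cover. Put $a_w=\sum_{v\in S'}Q_{vw}$. By Cauchy–Schwarz,

$$\sum_{v\in S'}\sum_{w\in W^*}Q_{vw}a_w=\sum_{w\in W^*}a_w^2\ge\frac{c^2|S'|^2}m.$$

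So some $v_0\in S'$ has $\sum_{w\in W^*}Q_{v_0w}a_w\ge c^2|S'|/m$. All entries of row $v_0$ in $W^*$ are below $\theta$. Hence

$$\mathbb E_\xi\,T_j(Q1_{W_\xi})\ge\sum_{w\in W^*}z_wa_w\ge\frac{jc^2}{2m\theta}\ge\frac{jc}4\min\Big\{\frac1{\sqrt m},\frac{cm'}m\Big\}.$$

For the second bound, let $W$ be the set in item 1. The case $W=C$ is immediate, so assume $|W|=m'$. Let $\zeta$ be the least column sum in $W$. Every column of $W^*\setminus W$ has sum at most $\zeta$.

If $m\zeta\le jc/2$, the entries of $Q1_W$ on $S$ sum to at least $jc/2$. Otherwise all $n$ entries sum to at least $m'\zeta>jcm'/(2m)$, and the $j$ largest make up at least a fraction $j/n$ of this sum. □

**One Middle Layer Is Enough.** It remains to compare the bases with a solution of arbitrary depth. The main difficulty comes from nodes with far more than $s$ new links, which the hub cannot imitate. There are few such nodes. We therefore imitate their *in-neighbors* instead, since each in-neighbor has only a few links to them.

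**Lemma 4.** *Let $F$ be feasible, let $j\le\min\{k,n\}$, and let $\rho$ be the $j$th largest entry of $r^F$. Then $\Phi_j\gtrsim j\rho/g_j$.*

*Proof.* Assume $\rho>0$. Write $r=r^F$, $g=g_j$ and $\tau_i=T_i(y)$. We have $r\le y$ and $\sqrt j\le g^2$.

If $kg/j>s$, then $j/g<k/s\le12s$. In that case Lemma 2 gives $\Phi_j\ge(1-\alpha)\min\{j,s\}\rho=\Omega(j\rho/g)$. So assume $kg/j\le s$. In particular, $j\ge3s$.

*Step 1: Removing heavy nodes.* Call $u$ *heavy* if $f_u>j/g$. There are at most $kg/j\le s\le j/3$ heavy nodes. Let $r'$ agree with $r$, except that it is zero on the heavy nodes.

For a node $u\ne x$ that is not heavy, let $e_u$ be the number of its links in $E$ to heavy nodes. Put

$$\sigma_u=\frac{\tau_{f_u}}{d_u+f_u}+\frac{2\tau_{e_u}}{d_u+e_u},$$

and let $\sigma_u=0$ for all other nodes. Since $e_u\le d_u$, the second term is at least $(P(r-r'))_u$. Thus (2) gives $r'\le1_{\{x\}}+\alpha Pr'+\sigma$, and (3) gives

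$$r'\le r^\emptyset+\frac{Q\sigma}{1-\alpha}.$$

At least $2j/3$ nodes have $r'_v\ge\rho$. If $j/3$ of them have $r^\emptyset_v\ge\rho/2$, we are done, because $\hat r^A\ge r^\emptyset$. Otherwise at least $j/3$ nodes have $(Q\sigma)_v\ge(1-\alpha)\rho/2$.

*Step 2: Passing to one class.* Among the nodes $u\neq x$ that are not heavy, form *new classes* from the numbers $f_u$ and *old classes* from the numbers $e_u$. By (5), $\sigma$ is at most $8$ times the sum of the vectors $\frac{\tau_i}{d+i}1_{W^*}$, where $W^*$ runs over all these classes and $(i,d)$ are the parameters of $W^*$.

There are $O(\log^2n)$ classes. By the pigeonhole principle, there are a class $W^*$, an integer $j'\le j$ and a number $c\in(0,1]$ such that $Q1_{W^*}\ge c$ on $j'$ nodes and

$$j'\gtrsim j,\qquad bc\gtrsim\rho,\qquad\text{where }b=\frac{\tau_i}{d+i}.$$

Define

$$i'=\min\{i,s\},\qquad\lambda=i/i',\qquad m=k/i,\qquad m'=\lfloor k/(3i')\rfloor\ge\lambda m/6.$$

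For an old class we have $i\le kg/j\le s$, so $\lambda=1$. For a new class we have $i\le j/g$, so $i/s\le\sqrt{12j}/g\le\sqrt{12}\,g$. In both cases $\lambda=O(g)$.

Also $\tau_{i'}/(d+i')\ge b/\lambda$. So for every $W\in\mathrm{Select}(V_d,m')$, Lemma 2 and Lemma 1(b),(c) give

$$\Phi_j\ge\alpha(1-\alpha)\,\frac b\lambda\,T_j(Q1_W).\tag{7}$$

*Step 3: The direct cases.* If $|V_d|\le m'$, the list contains $V_d\supseteq W^*$. Then (7) gives $\Phi_j\gtrsim bj'c/\lambda\gtrsim j\rho/g$.

Otherwise the list contains a set of size $m'$. Using only the diagonal of $Q$ in (7), we get

$$\Phi_j\gtrsim\frac b\lambda\min\{j,m'\}\gtrsim\rho\,\min\Big\{\frac j\lambda,\frac mc\Big\}.$$

This proves the lemma if $m\ge cj/g$. That condition holds for every old class, because there $m=k/i\ge j/g$.

*Step 4: The remaining case.* Now $W^*$ is a new class and $m<cj/g$. Each node of $W^*$ has at least $i$ new links, so $|W^*|\le m$. Hence Lemma 3 applies, with $j'$ in place of $j$.

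Suppose that $g=j^{1/3}$. The first bound of Lemma 3 and (7) give

$$\Phi_j\gtrsim j\rho\,\min\Big\{\frac1{\lambda\sqrt m},\,c\Big\}.$$

We have $m<cg^2$ and $m=k/i\ge kg/j\ge g$, so $c>1/g$. If $\lambda=1$, then $\lambda\sqrt m<g$. If $\lambda>1$, then

$$\lambda\sqrt m=\frac{\sqrt{ik}}s\le\sqrt{12i}\le\sqrt{12j/g}=\sqrt{12}\,g.$$

So the minimum is $\Omega(1/g)$.

Suppose instead that $g=n^{1/4}<j^{1/3}$. Then $j/n>1/g$. The second bound of Lemma 3 and (7) give $\Phi_j\gtrsim j\rho\min\{1/\lambda,\,j/n\}\gtrsim j\rho/g$. □

### 3.3 Lower Bounds for Polynomial Time Algorithms

Densest $\kappa$-Subgraph [3,9] asks for $\kappa$ vertices of a $\nu$-vertex graph that span as many edges as possible. We use one theorem and one conjecture about it.

Manurangsi [14] proved the following under ETH. For some constant $c_0>0$, no polynomial time algorithm distinguishes graphs with a $\kappa$-clique from graphs in which every $\kappa$ vertices span at most $\nu^{-1/(\log\log\nu)^{c_0}}\binom\kappa2$ edges.

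The Dense versus Random conjecture ([5]; see [6, Conjecture 1.4]) includes the following case. Let $\kappa=\lfloor\sqrt\nu\rfloor$ and let $\epsilon>0$ be a small constant. Then no polynomial time algorithm distinguishes, with high probability, the random graph $G(\nu,\nu^{-1/2})$ from the graphs that have a $\kappa$-vertex subgraph of average degree at least $\kappa^{1/2-\epsilon}$.

**Theorem 3.** *If* UNRESTRICTED LINK BUILDING *has a polynomial time algorithm with nondecreasing ratio $\varphi(n)$, then the optimum of Densest $\kappa$-Subgraph can be estimated in polynomial time within a factor $O(\varphi(\nu^{O(1)}))$. Furthermore, no polynomial time algorithm for* UNRESTRICTED LINK BUILDING *has*

*(a) ratio $n^{1/(\log\log n)^{c_0+1}}$, assuming ETH;*

*(b) ratio $O(k^{1/4-\epsilon})$ or $O(n^{1/8-\epsilon})$ for any $\epsilon>0$, assuming the Dense versus Random conjecture.*

To reach the exponent $1/3$ we use a planted hypergraph. Fix $\delta\in(0,1)$ and an integer $\gamma\ge3$. For $t\to\infty$, put

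$$m=\lceil t^{2+\delta}\rceil,\qquad N=t^4,\qquad M=t^\gamma.$$

A sample from $\mathcal D_0$ is an $M\times t$ array of independent uniform points of $\{1,\dots,N\}$. Each row is viewed as a hyperedge. A sample from $\mathcal D_1$ is obtained from such an array by choosing $m$ rows and $m$ points uniformly at random, and then redrawing every entry of the chosen rows independently and uniformly from the chosen points.

**Hypothesis 1.** *For every $\delta\in(0,1)$ there is a $\gamma$ such that no polynomial time algorithm distinguishes $\mathcal D_0$ from $\mathcal D_1$ with error probability $o(1)$.*

**Theorem 4.** *Assuming Hypothesis 1, no polynomial time algorithm for* UNRESTRICTED LINK BUILDING *has ratio $O(k^{1/3-\epsilon})$, for any fixed $\epsilon>0$. This holds already for instances with $n\le k^{O_\epsilon(1)}$.*

On such instances the ratio in Theorem 2 is at most $k^{1/3+o(1)}$, so the exponents match.

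**The Reduction.** Let $e_B(a,b)$ be the largest number of edges of $B$ between at most $a$ rows and at most $b$ columns.

**Lemma 5.** *For the graph $G(B,t,m,D)$ with $k=2h$, put $\mu=e_B(h,m)/(ht)$. Then*

$$\Omega(\mu)\le D\cdot\mathrm{OPT}\le O\Big(\mu+\frac1t+\frac1m+\frac1D\Big).$$

*Proof.* Take rows $S$ and columns $W$ attaining $e_B(h,m)$. Link every column of $W$ to all anchors, and link $p$ to all of $S$. This uses at most $k$ links. Each column of $W$ gets value at least $\alpha^2/2$. Hence $r(S)\ge\alpha^3h\mu/2$ and $r_p\ge\alpha^4\mu/4$. Each tail has value at least $\alpha r_p/D$, so (1) gives the lower bound.

For the upper bound, put $\eta=\mu+1/t+1/m+1/D$. Note that $h\eta$ is at least each of $D$, $m$ and $h/t$. Let $F$ be any feasible set, and use the notation of (4).

On the columns, the numbers $\beta_w\in[0,1]$ sum to at most $k/D=2m$. So for any set $S$ of at most $k$ rows,

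$$\sum_{v\in S}\ \sum_{w:\,vw\in B}\beta_w\le e_B(2h,2m)\le4e_B(h,m).$$

By (4), $r(S)\le k\epsilon_0+4h\mu+k/t=O(h\eta)$. Also by (4), any $k$ nodes among the clique nodes, columns and tails have total value at most $k\epsilon_0+2k/D=O(h\eta)$. Only $D+2$ other nodes exist. Therefore $T_k(r)=O(h\eta)$, and (2) gives

$$r_p\le\epsilon_0+T_k(r)/h=O(\eta).$$

Now sum over all nodes, taking the rows in groups of at most $k$:

$$R^F\le D+2+n\epsilon_0+\frac kD+\frac{n_0r_p}D+\Big\lceil\frac Mk\Big\rceil\,O(h\eta).$$

Since $n_0\ge D(M+h)$ and $\eta\ge1/D$, this is $O(n_0\eta/D)$. The upper bound follows from (1). □

We apply the lemma to blown-up graphs. Let $B_0$ be a bipartite graph with row degrees at most $t_0$, and let $m_0,a,D$ be positive integers. Form $B$ by replacing each column with $a$ copies and each row with $aD$ copies. Take $t=at_0$ and $m=am_0$.

The number of edges between chosen rows and chosen columns is bilinear in the fractions of copies chosen. Both vectors of fractions range over polytopes of the form $\{0\le z\le1,\ \sum_iz_i\le m_0\}$, whose vertices are integral. Hence $e_B(h,m)=a^2D\,e_{B_0}(m_0,m_0)$, and

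$$\mu=\frac{e_{B_0}(m_0,m_0)}{m_0t_0},\qquad k=2aDm_0.\tag{8}$$

The PageRank of a given solution can be computed exactly, so an algorithm with ratio $\varphi$ estimates OPT within a factor $\varphi$. We also use that a binomial random variable $Y$ satisfies

$$\Pr[Y\ge u]\le2^{-u}\,\mathbb E\,2^Y\le2^{-u}e^{\mathbb EY}.\tag{9}$$

*Proof of Theorem 3.* Let $\Gamma$ be a $\nu$-vertex graph with at least one edge, and let $2\le\kappa\le\nu$. Let $E^*$ be the largest number of edges spanned by $\kappa$ vertices. Let $B_0$ have one row and one column for each vertex of $\Gamma$, with adjacency as in $\Gamma$, and put $m_0=\kappa$. By averaging, at most $2\kappa$ vertices span at most $6E^*$ edges. Therefore

$$2E^*\le e_{B_0}(\kappa,\kappa)\le12E^*.$$

Choose $t_0=\nu$ and $a=D=\nu^2$. Then $\mu\ge\nu^{-2}$, while $1/t$, $1/m$ and $1/D$ are at most $\nu^{-2}$. Lemma 5 gives $D\cdot\mathrm{OPT}=\Theta(E^*/(\kappa\nu))$, and $\nu\le n\le\nu^{O(1)}$. This proves the first claim. Part (a) then follows from Manurangsi's theorem.

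For (b) we may assume that $\epsilon$ is small. Take $\kappa=\lfloor\sqrt\nu\rfloor$, $t_0=\lceil2\sqrt\nu\rceil$, $a=1$ and $D=\kappa$. If some degree in $\Gamma$ exceeds $t_0$, answer that $\Gamma$ is not random. This errs with probability $o(1)$. Otherwise build the instance. It has $k=2\kappa^2$ and $n=O(\kappa^4)$.

In the random case, $2\kappa$ given vertices span at most $2\kappa$ edges in expectation. By (9) and a union bound over at most $\nu^{2\kappa}$ sets, $e_{B_0}(\kappa,\kappa)=O(\kappa\log\kappa)$ with high probability. Then $D\cdot\mathrm{OPT}=O(\log\kappa/\kappa)$.

In the dense case, $D\cdot\mathrm{OPT}=\Omega(\kappa^{-1/2-\epsilon})$. The gap between the cases is $\Omega(\kappa^{1/2-\epsilon}/\log\kappa)$, which grows faster than both $k^{1/4-\epsilon}$ and $n^{1/8-\epsilon}$. □

*Proof of Theorem 4.* Assume $\epsilon<1/3$ and take $\delta=\epsilon$. Given an array, let $B_0$ join each row to the points that occur in it. Use $t_0=t$, $m_0=m$, $a=1$ and $D=t$. Then $k=2tm=\Theta(t^{3+\delta})$ and $n=t^{O(\gamma)}$.

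Under $\mathcal D_0$, fix $m$ rows and $m$ points. The number of entries of these rows that lie among these points is binomial with mean $tm^2/N\le m$. By (9) and a union bound over at most $(MN)^m$ choices, $e_{B_0}(m,m)=O(m\log t)$ with high probability. By (8) and Lemma 5, $D\cdot\mathrm{OPT}=O(\log t/t)$.

Under $\mathcal D_1$, a planted row has at most $t^2/m\le1$ repeated entries in expectation. By Markov's inequality, $\mu\ge1/2$ with high probability, and then $D\cdot\mathrm{OPT}=\Omega(1)$.

The gap is $\Omega(t/\log t)$, whereas $k^{1/3-\epsilon}=O(t^{1-2\epsilon})$. So an algorithm with this ratio would distinguish the two distributions. □

**Evidence for Hypothesis 1.** Say that a function of the array has *row degree* at most $\Delta$ if it is a sum of arbitrary functions that each depend on at most $\Delta$ rows. This includes every polynomial of degree $\Delta$ in the incidence matrix, and every count of subhypergraphs with at most $\Delta$ hyperedges.

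The next theorem shows that such functions do not separate the two distributions. Following Dhawan, Mao and Wein [8], we condition on a likely event. Expansion of the planted part plays a similar role in [12], and this notion of degree is studied in [13].

**Theorem 5.** *Let $L=\lceil8/\delta\rceil$, $\gamma\ge4L+7$ and $\Delta=\lfloor t^{\delta/2}\rfloor$. In the planted model there is an event $\mathcal E$ of probability $1-o(1)$ such that every $\psi$ of row degree at most $\Delta$ satisfies*

$$\big|\,\mathbb E_{\mathcal D_1}[\psi\mid\mathcal E]-\mathbb E_{\mathcal D_0}\psi\,\big|\le O(t^{-1/2})\sqrt{\mathrm{Var}_{\mathcal D_0}\psi}.$$

*Proof.* Let $\mathcal E$ be the event that, for each $a\le\Delta$, any $a$ planted rows contain at least $a(t-L)$ distinct points.

Reveal the entries of $a$ planted rows one at a time. Each entry repeats an earlier one with conditional probability at most $at/m$. The probability of at least $La$ repetitions is therefore at most

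$$\binom{at}{La}\Big(\frac{at}m\Big)^{La}\le\Big(\frac{e\,a\,t^2}{Lm}\Big)^{La}\le t^{-\delta La/2}\le t^{-4a}.$$

There are at most $t^{3a}$ sets of $a$ planted rows, so $\Pr[\mathcal E]=1-o(1)$.

Under $\mathcal D_0$ the rows are independent. Take the orthogonal (Efron–Stein) decomposition $\psi=\sum_{|I|\le\Delta}\psi_I$. Here $\psi_I$ depends only on the rows in $I$, and it vanishes when averaged over any one of them. Moreover, $\mathrm{Var}_{\mathcal D_0}\psi=\sum_{I\ne\emptyset}\|\psi_I\|_2^2$.

Fix $I$ with $|I|=a\ge1$, and condition on $\mathcal E$. The rows that are not planted remain uniform and independent of the other rows. So $\psi_I$ contributes to the expectation only when all rows of $I$ are planted, which has probability at most $(m/M)^a$.

In that case the law of these rows is invariant under permutations of the $N$ points. It is supported on arrays with $u\ge a(t-L)$ distinct entries. Since $u\le at\le t^{3/2}$, the orbit of such an array has size

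$$N(N-1)\cdots(N-u+1)\ge N^u/2.$$

So this law has density at most $2N^{La}$ with respect to the uniform law. It follows that

$$\big|\mathbb E_{\mathcal D_1}[\psi_I\mid\mathcal E]\big|\le(m/M)^a\,(2N^{La})^{1/2}\,\|\psi_I\|_2.$$

There are at most $M^a$ sets $I$ of size $a$. By Cauchy–Schwarz, the difference of the two expectations is at most

$$\Big(2\sum_{a\ge1}(m^2N^L/M)^a\Big)^{1/2}\sqrt{\mathrm{Var}_{\mathcal D_0}\psi}.$$

Finally, $m^2N^L/M\le t^{6+4L-\gamma}\le1/t$. □

## 4 Discussion and Open Problems

Allowing arbitrary links can increase the achievable PageRank by a factor $\Omega(k)$ over backlinks, and under ETH it takes Link Building out of APX. Three layers of new links always come within $k^{1/3}\log^{O(1)}n$ of the optimum, and under Hypothesis 1 no polynomial time algorithm has a smaller exponent.

Theorem 5 supports Hypothesis 1 but does not prove it. From the established Dense versus Random conjecture we obtain only the exponent $1/4$. It is open whether $1/3$ follows from that conjecture or from a worst-case assumption. In terms of $n$, a gap remains between our exponent $1/4$ and the conditional lower bound $1/8$.
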